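# Optimality of the t-statistic in two-arm adaptive experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling can destroy the normal limit of the two-sample t-statistic, and many reweighted statistics have been proposed to replace it. We show that, for local power, it suffices to replace the critical value. Consider two arms with i.i.d. outcomes of finite variance and an arbitrary sampling algorithm. For every $c>0$ there is a $\beta\in(0,1)$, depending only on $c$, such that the t-test with critical value $c$ asymptotically maximizes power in excess of size, integrated over local effects $\delta$ with weight $\delta^{-1-\beta}$ and averaged over a widening range of local baselines. No clipping, continuity or convergence of the algorithm is needed. If the null limit is free of the local baseline and atomless at $c$, and the limiting information is bounded away from zero, the test is also asymptotically admissible. In two-stage experiments that change the allocation and keep both arms, the batched difference-in-means test and the constant-weight and variance-stabilized IPW tests are strictly dominated. With equal variances and a balanced pilot of half the sample, the calibrated one-sided t-test is within $0.007$ of the maximin power envelope at every local alternative, for every almost everywhere continuous sampling function and every level in $[0.025,0.25)$.

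## 1 Introduction

Adaptive experiments use early outcomes to decide where later units are assigned. When the arms have nearly equal means, the final allocation can stay random in large samples. The difference in sample means then has a non-normal limit, even after studentization.

There are two common remedies. One reweights the observations until a normal limit reappears. The other keeps a pooled statistic and simulates its null distribution. Niu and Ren (2025) developed the second remedy for weighted inverse probability weighted (WIPW) statistics in two-stage experiments. In their simulations neither remedy was always more powerful, and studentization changed the power. They left three questions open:

1. Can a practical test attain the power envelope?
2. Which test is optimal against a composite alternative?
3. When should each class of tests be preferred?

This paper answers these questions in terms of local asymptotic power. The second is the hardest, because the most powerful test changes with the effect size when the information is random. We find that a power-law average over effect sizes removes this dependence exactly. The optimal statistic is then the ordinary t-statistic, whatever the algorithm.

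### 1.1 Relevant literature

*Normal limits.* Zhang, Janson and Murphy (2020) combine standardized within-batch differences, which gives the batched difference-in-means (BDM) test. Hadad et al. (2021) use adaptive weights. Shen et al. (2026) prove efficiency under a stability condition on the design. Chen and Andrews (2023) obtain optimal inference conditional on the design. We study unconditional power without stability.

*Power envelopes.* Hirano and Porter (2023) and Adusumilli (2023) derive limit experiments and Neyman–Pearson bounds. Adusumilli also gives the general mixture form of weighted-power optimal tests of a point null. The closest work is van den Akker, Werker and Zhou (2026). For translation-invariant algorithms and Gaussian rewards, they derive the most powerful invariant test against one alternative. They also find numerically that the calibrated t-test beats weighted competitors. To our knowledge, no earlier result proves the t-test optimal when the limiting information is random.

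*Sequential analysis and decision theory.* Several of our tools are classical.

- The score and information for two populations come from Robbins and Siegmund (1974).
- Our exponent $\beta$ arises in the study of square-root boundaries for Brownian motion (Breiman 1967; Shepp 1967). Mixtures of exponential martingales are a standard tool there (Robbins and Siegmund 1970).
- Our baseline averaging is the Hunt–Stein device, and the admissibility argument adapts Lehmann and Stein (1953).
- Tsiatis and Mehta (2003) and Jennison and Turnbull (2006) showed that adaptive trials analyzed with non-sufficient statistics are inefficient.

Ploberger (2004, 2008) studied quadratic likelihoods in time series and reported that classical unit-root tests are inadmissible. That would suggest the opposite of our conclusion. Our proof is direct, and we make no claim about his models.

### 1.2 Our contributions

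1. **Optimality under every algorithm.** The t-test maximizes a scale-free weighted power criterion, averaged over the baseline (Theorem 1). The algorithm may be fully sequential, discontinuous or unclipped, and may stop early.
2. **Admissibility and the cost of reweighting.** When the null limit is free of the baseline, we give an exact formula for the weighted power lost by any regular competitor. Under a mild tail condition the t-test is admissible, with no averaging (Theorem 2).
3. **Two-stage experiments.** We give feasible tests that attain the maximin envelope at any chosen alternative, and determine which of the WIPW, BDM and sample-splitting tests are admissible (Theorem 3). We also bound the distance between the t-test and the envelope at all alternatives (Theorem 4).

### 1.3 Organization of the paper

Section 2 sets up the problem and Section 3 states the results. Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in the appendix.

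## 2 Data generating procedure and test statistic

### 2.1 Adaptive data collection

Arm $s\in\{0,1\}$ produces i.i.d. outcomes $Y_{s1},Y_{s2},\dots$, independently of the other arm. An *algorithm* repeatedly samples an arm or stops, using the past data and an independent random seed. It takes at most $N$ observations and may change arbitrarily with $N$. Let $n_s$, $\bar Y_s$ and $\hat\sigma_s^2$ be the final sample size, mean and variance on arm $s$. A *test* $\psi_N$ is a $[0,1]$-valued function of the observed data and the seed.

We work near a null pair of outcome laws $(P_0,P_1)$.

**Assumption 1 (Moments).** $P_0$ and $P_1$ have a common mean $\mu$ and variances $\sigma_0^2,\sigma_1^2\in(0,\infty)$.

Local alternatives follow the usual least favorable path. By truncating, centering and rescaling, choose $g_{sN}\to(y-\mu)/\sigma_s^2$ in $L^2(P_s)$ such that, for large $N$,
$$\mathbb E g_{sN}(Y)=0,\qquad \mathbb E[Yg_{sN}(Y)]=1,\qquad |g_{sN}|\le N^{1/4}.$$
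For $|\theta|\le N^{1/4}/2$, let $P_{sN}^\theta$ have density $1+\theta g_{sN}/\sqrt N$ with respect to $P_s$. For larger $|\theta|$, let it be $P_s$ shifted by $\theta/\sqrt N$. In both cases its mean is $\mu+\theta/\sqrt N$.

Write $\mathbb P^N_{\eta,\delta}$ and $\mathbb E^N_{\eta,\delta}$ for the experiment with $(\theta_0,\theta_1)=(\eta+\delta,\eta)$. We call $\delta$ the *effect* and $\eta$ the *baseline*. The null hypothesis is $\delta=0$. Our bounds on competing tests use only these laws, so they apply to every test that is valid in the nonparametric model.

### 2.2 The t-statistic and the power criterion

Define
$$T_N=\frac{\bar Y_0-\bar Y_1}{(\hat\sigma_0^2/n_0+\hat\sigma_1^2/n_1)^{1/2}},\qquad \phi_N=\mathbf 1(T_N>c).$$
The arm-wise information, the information about $\delta$ and the score are
$$\lambda_{sN}=\frac{n_s}{N\sigma_s^2},\qquad \tau_N=\frac{\lambda_{0N}\lambda_{1N}}{\lambda_{0N}+\lambda_{1N}},\qquad S_N=\tau_N\sqrt N(\bar Y_0-\bar Y_1).$$
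Undefined quantities are set to zero.

For $\beta\in(0,1)$, put $\nu(d\delta)=\delta^{-1-\beta}d\delta$ on $(0,\infty)$. The *weighted excess power* of a test is
$$J_N(\psi_N;\eta)=\int_0^\infty\big(\mathbb E^N_{\eta,\delta}\psi_N-\mathbb E^N_{\eta,0}\psi_N\big)\,\nu(d\delta).$$
The measure $\nu$ has infinite mass near zero, but the integrand is $O(\delta)$, so the integral converges. Changing the units of $\delta$ multiplies $\nu$ by a constant. The criterion therefore needs no guess about the scale of the effect.

## 3 Theoretical results

### 3.1 General theory: optimality under every algorithm

**Lemma 1 (The exponent).** Let $K(z,v)=e^{zv-v^2/2}$ and $c>0$. There is a unique $\beta=\beta(c)\in(0,1)$ for which
$$H(z)=\int_0^\infty\{K(z,v)-1\}\,v^{-1-\beta}\,dv$$
vanishes at $z=c$. The same holds for the two-sided kernel $K(z,v)=\cosh(zv)e^{-v^2/2}$ when $c\ge\sqrt2$.

For the one-sided kernel, $\beta(2)\approx0.1$. At usual critical values the weight is thus close to uniform in $\log\delta$.

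**Theorem 1 (Optimality of the t-test).** Suppose Assumption 1 holds. Let $c>0$ and $\beta=\beta(c)$. For every sequence of algorithms, every sequence of tests $\psi_N$ and every $M>0$,
$$\limsup_{N\to\infty}\frac1{2M}\int_{-M}^M\big\{J_N(\psi_N;\eta)-J_N(\phi_N;\eta)\big\}\,d\eta\;\le\;\Big(\frac3\beta+\frac1{1-\beta}\Big)M^{-\beta}.$$
The right side tends to zero as $M\to\infty$. For $c\ge\sqrt2$, the same bound holds for $\mathbf 1(|T_N|>c)$, with the two-sided exponent and with power averaged over $\pm\delta$.

**Remark 1 (Why the design drops out).** After the baseline is integrated out, the limiting likelihood ratio is $L_\delta=\exp(\delta S-\delta^2\tau/2)$. With $T=S/\sqrt\tau$, the substitution $v=\delta\sqrt\tau$ gives
$$\int_0^\infty(L_\delta-1)\,\nu(d\delta)=\tau^{\beta/2}H(T).\tag{1}$$
The best test rejects when (1) is positive. The random information $\tau$ affects the magnitude of (1) but not its sign, which is that of $T-c$.

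### 3.2 Admissibility and the cost of other statistics

Theorem 1 holds for any $c>0$. To choose $c$ so that the size is $\alpha$, we use the following condition.

**Assumption 2 (Baseline-free null limit).** Under $\mathbb P^N_{\eta,0}$, the vector $(S_N,\lambda_{0N},\lambda_{1N})$ has a weak limit $(S,\lambda_0,\lambda_1)$ whose law does not depend on $\eta$. The limiting information $\tau$ is positive almost surely.

This limit may depend on $(P_0,P_1)$, and in particular on $\mu$. Unmarked $\mathbb P$ and $\mathbb E$ refer to it.

A sequence $\psi_N$ has *level $\alpha$* if $\limsup_N\mathbb E^N_{\eta,0}\psi_N\le\alpha$ for all $\eta$. It is *regular* if $(\psi_N,S_N,\lambda_{0N},\lambda_{1N})$ has a null limit $(\psi,S,\lambda_0,\lambda_1)$ whose law is free of $\eta$. Define
$$\Pi(\delta)=\mathbb E[\mathbf 1(T>c)L_\delta],\qquad \Pi^*(\delta)=\max_{\mathbb E\psi\le\alpha}\mathbb E[\psi L_\delta],\qquad \Pi_\psi(\delta)=\inf_\eta\liminf_N\mathbb E^N_{\eta,\delta}\psi_N .$$
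We call $\Pi^*$ the *maximin envelope*.

**Theorem 2 (Admissibility and exact loss).** Suppose Assumptions 1–2 hold, $c>0$ and $\mathbb P(T=c)=0$. Put $\alpha=\mathbb P(T>c)$ and $\beta=\beta(c)$. Then $\mathbb E^N_{\eta,\delta}\phi_N\to\Pi(\delta)$ for all $\eta,\delta$, and the following statements hold.

1. Every level-$\alpha$ sequence satisfies $\Pi_\psi\le\Pi^*$ and $\int(\Pi_\psi-\Pi)\,d\nu\le0$.

2. Every regular sequence with $\mathbb E\psi=\alpha$ satisfies
$$\int_0^\infty(\Pi-\Pi_\psi)\,d\nu=\mathbb E\big[\,|\psi-\mathbf 1(T>c)|\;\tau^{\beta/2}|H(T)|\,\big].$$

3. Suppose $\int_0^\infty\{1-\Pi(\delta)\}\delta^{-\beta}d\delta<\infty$, which holds if $\tau$ is bounded away from zero. Then $\phi_N$ is *admissible*: if $\psi_N$ has level $\alpha$ and $\liminf_N\mathbb E^N_{\eta,\delta}\psi_N\ge\Pi(\delta)$ for all $\eta$ and all $\delta>0$, then $\mathbb E^N_{0,0}|\psi_N-\phi_N|\to0$.

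4. If $d>0$ and $\mathbb P(S/\tau=d)=0$, the unstudentized test $\mathbf 1\{\sqrt N(\bar Y_0-\bar Y_1)>d\}$ is admissible at its own level. It attains the envelope for that level at $\delta=2d$.

5. Suppose the law of $T$ given $\tau$ is atomless. Let $\psi_N$ be regular, with a limit that is not almost surely of the form $\mathbf 1\{T>B(\tau)\}$ for an extended-real function $B$. Then $\psi_N$ is *strictly dominated*: another sequence has the same limiting size and strictly larger limiting power at every $\eta$ and every $\delta>0$.

The dominating sequence in part 5 may depend on $(P_0,P_1)$. In part 3, competitors may likewise know $(P_0,P_1)$.

Assumption 2 is verified for two-stage designs below. For binary outcomes, it is enough to make calibration possible under any algorithm.

**Proposition 1 (Binary outcomes).** Let $P_0=P_1=\mathrm{Bernoulli}(\mu)$ with $\mu\in(0,1)$, and suppose Assumption 2 holds. Suppose the distribution function of $T$ is continuous and strictly increasing at its $(1-\alpha)$-quantile $c$. Let $\hat c$ be the $(1-\alpha)$-quantile of $T_N$ when the algorithm is rerun on two $\mathrm{Bernoulli}(\hat\mu)$ arms, where $\hat\mu$ is the overall sample mean. Then $\hat c\to c$ in probability under every $\mathbb P^N_{\eta,\delta}$.

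### 3.3 Optimal simulation-based tests in two-stage experiments

We now turn to the designs of Niu and Ren (2025).

**Assumption 3 (Two-stage design).** The stages contain fractions $q_1,q_2>0$ of the $N$ units, with $q_1+q_2=1$. Pilot units are independently assigned to arm $s$ with probability $e_s\in(0,1)$. The interim statistic $\Delta_N$ is $\sqrt{q_1N}$ times either the pilot IPW contrast or the pilot difference in means. Follow-up units are independently assigned to arm 0 with probability $\pi(\Delta_N)$, clipped to $[l_N,1-l_N]$. Here $\pi:\mathbb R\to[0,1]$ is almost everywhere continuous and $l_N\to l\in[0,1/2)$.

The case $l_N=0$ is allowed. Given a follow-up probability $p$, write $p_{1s}=e_s$, $(p_{20},p_{21})=(p,1-p)$ and $a_{js}=q_jp_{js}$. The pilot and total information are
$$\tau_1=\Big(\sum_s\frac{\sigma_s^2}{a_{1s}}\Big)^{-1},\qquad \tau=\Big(\sum_s\frac{\sigma_s^2}{a_{1s}+a_{2s}}\Big)^{-1}>\tau_1 .$$

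**Algorithm 1 (One draw from the null limit).** Use $\hat\sigma_s$ and $\hat\mu$ in place of $\sigma_s$ and $\mu$.

1. Draw independent standard normal variables $X,Z,Z'$.
2. Set $\Delta=\sqrt{q_1/\tau_1}\,X+\mu Z'/\sqrt{e_0e_1}$. Omit the last term if the interim statistic is the difference in means.
3. Let $p$ be $\pi(\Delta)$ after clipping, and compute $\tau$.
4. Set $S=\sqrt{\tau_1}\,X+\sqrt{\tau-\tau_1}\,Z$ and $T=S/\sqrt\tau$.

A *calibrated* test compares a function of the observed $(S_N,\tau_N)$, computed with $\hat\sigma_s$, to its $(1-\alpha)$-quantile under Algorithm 1.

The competitors are as follows, each with a critical value that gives limiting size $\alpha$.

- The WIPW estimator with exponent $m$ averages the two stagewise IPW means of arm $s$ with weights proportional to $q_jp_{js}^m$. Its contrast is used with or without normalization.
- The BDM test adds the two stagewise t-statistics.
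- The sample-splitting test uses the studentized follow-up IPW contrast.

**Theorem 3 (Two-stage experiments).** Suppose Assumptions 1 and 3 hold and $\alpha\in(0,1/4)$. Then Assumption 2 holds, with the limit given by Algorithm 1 at the true parameters.

1. The calibrated t-test has limiting size $\alpha$, and parts 1–3 of Theorem 2 apply to it. The calibrated unstudentized difference in means is also admissible.
2. For each $\delta_*>0$, the calibrated test based on $S-\delta_*\tau/2$ has limiting size $\alpha$ and limiting power $\Pi^*(\delta_*)$ at $\delta_*$, for every $\eta$.
3. Suppose the limiting follow-up probability satisfies $0<p<1$ almost surely and $\mathbb P(p\ne e_0)>0$. Then the BDM test, the sample-splitting test and the WIPW tests with $m\in\{0,1/2\}$ are strictly dominated. So are the WIPW tests with $m=1$ when $\mu\ne0$. When $\mu=0$, these last two are asymptotically equivalent to the admissible tests in part 1.

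**Remark 2 (Normalization).** If $\tau$ is random, the two tests in part 1 differ and neither dominates the other. If $\tau$ is constant, both reduce to the usual z-test and attain $\Pi^*$ at every $\delta>0$.

### 3.4 Distance to the envelope at every alternative

Optimal weighted power could conceal a large loss at some effect sizes. The next result bounds that loss.

Let $[u_-,u_+]$ be the range of $\sqrt\tau$ over $p\in[l,1-l]$, and put $\varepsilon=(u_+-u_-)/(u_++u_-)$. Let $[\rho_-,\rho_+]$ and $[\omega_-,\omega_+]$ be the corresponding ranges of $\rho=\sqrt{\tau_1/\tau}$ and $\omega=\sqrt{1-\rho^2}$. Let $f$ be the standard normal density and $c$ the limiting critical value. For $r\ge0$, define
$$V(r)=\frac{c+r}{1-\varepsilon/2},\qquad F(r)=r^2V(r)\,f\Big(\big\{(1-\varepsilon)r-\tfrac\varepsilon2V(r)\big\}_+\Big),$$
$$\Gamma(r)=\frac{\omega_+}{\omega_-}+\frac{c(\rho_+-\rho_-)+2\varepsilon\{r+\varepsilon V(r)/(1-\varepsilon)\}}{\sqrt{2\pi}\,\omega_-}.$$

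**Theorem 4 (Near-uniform optimality).** Under the assumptions of Theorem 3, the calibrated t-test satisfies
$$\sup_{\delta>0}\{\Pi^*(\delta)-\Pi(\delta)\}\le\frac{\varepsilon^2}2\,\sup_{r\ge0}F(r)\Gamma(r).$$
The right side is finite if $\varepsilon\le1/2$. If $\sigma_0=\sigma_1$, $q_1=e_0=1/2$ and $\alpha\in[0.025,0.25)$, it is less than $0.007$ for every sampling function allowed by Assumption 3.

Binary outcomes always have equal variances under the null. The quadratic dependence on $\varepsilon$ agrees with the curvature heuristic of Efron (1975).

## 4 Power comparison in two examples

Both examples are exact calculations in the limit, with $q_1=e_0=1/2$ and $\sigma_0=\sigma_1=\sigma$.

**Greedy follow-up.** Let $\sigma^2=1/4$ and $p\in\{0.025,0.975\}$. Then $\sqrt\tau\approx0.880$ is constant, so the ordinary z-test attains the envelope. The BDM statistic has unit variance and mean
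$$\delta\,\frac{\sqrt{0.5}+\sqrt{0.04875}}{\sqrt2}\approx0.656\,\delta .$$
At level $0.05$, an effect detected with power $0.80$ by the t-test is detected with power about $0.58$ by BDM.

**The outcome distribution.** Niu and Ren found that BDM can beat WIPW for Bernoulli and Poisson outcomes, but loses for continuous or sparse binary outcomes. By Appendix S5, the limiting powers depend on the outcome laws only through $(\mu,\sigma_0,\sigma_1)$. The WIPW contrast contains assignment noise multiplied by $\mu$.

Already when $p\equiv1/2$, this noise reduces its efficiency to $\sigma^2/(\sigma^2+\mu^2)$. That ratio is $1/2$ for $\mathrm{Bernoulli}(1/2)$ and $\mathrm{Poisson}(1)$, and $0.95$ for $\mathrm{Bernoulli}(0.05)$. Their continuous examples all have $\mu=0$, so the noise is absent. This matches the ranking they observed. The pooled t-statistic has no such term.

## 5 Conclusion and discussion

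With two stationary arms, the t-statistic maximizes a scale-free, baseline-averaged power criterion under every sampling algorithm. When its null limit is baseline-free, Theorem 2 gives the exact weighted power that a regular competitor gives up.

The results have four limitations.

- **Calibration needs the algorithm.** Normal-limit tests remain useful when the algorithm is unknown. BDM also tolerates a baseline that changes between stages, which our model excludes.
- **The exponent depends on the critical value.** After calibration, the design enters the criterion through $c$. We do not claim optimality for other weights.
- **The theory is local and first order.** It does not describe finite-sample accuracy.
- **We treat two arms.** With more arms, the null law can depend on local gaps that cannot be estimated consistently.

# Appendix

## S1 Proof of Lemma 1

For both kernels there is a $v_0>0$ such that $K(c,v)-1$ is positive on $(0,v_0)$ and negative on $(v_0,\infty)$. In the one-sided case $v_0=2c$. In the two-sided case this follows because $c>1$ and $x^{-2}\log\cosh x$ decreases strictly from $1/2$ to $0$.

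Consequently
$$v_0^\beta H(c)=\int_0^\infty\{K(c,v)-1\}(v/v_0)^{-\beta}\,\frac{dv}v$$
is continuous and strictly increasing in $\beta\in(0,1)$. It tends to $-\infty$ as $\beta\downarrow0$, since $K(c,v)\to0$ as $v\to\infty$.

As $\beta\uparrow1$, the one-sided integral tends to $+\infty$, since $K(c,v)-1\sim cv$ near zero. In the two-sided case, $\cosh x>1+x^2/2$ for $x\neq0$ shows that $H(c)$ at $\beta=1$ exceeds
$$\int_0^\infty\frac{e^{-v^2/2}-1}{v^2}\,dv+\frac{c^2}2\int_0^\infty e^{-v^2/2}dv=\Big(\frac{c^2}2-1\Big)\sqrt{\frac\pi2}\ge0 .$$
So there is a unique root in each case. ∎

We record a consequence. Let $H(z;r)=\int_0^r\{K(z,v)-1\}v^{-1-\beta}dv$. It increases strictly in $z$, or in $|z|$ in the two-sided case. The sign pattern and $H(c)=0$ give $H(c;r)\ge0$. Also $H(c;r)=\int_r^\infty\{1-K(c,v)\}v^{-1-\beta}dv$. Hence
$$0\le H(c;r)\le r^{-\beta}/\beta.\tag{E1}$$

## S2 Limits along subsequences

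Let $U_{sN}=N^{-1/2}\sum_{i\le n_s}(Y_{si}-\mu)/\sigma_s^2$.

**Lemma S1.** Suppose Assumption 1 holds. Every subsequence has a further subsequence along which $(\psi_N,\phi_N,U_N,\lambda_N)$ converges weakly under $\mathbb P^N_{0,0}$, say to $(\psi,\phi,U,\lambda)$. Along it:

1. Under $\mathbb P^N_{\eta,\delta}$, the vector converges to the law $\mathbb P_{\eta,\delta}$ whose density with respect to the first limit is
$$\Lambda_{\eta,\delta}=\exp\sum_s\big(\theta_sU_s-\theta_s^2\lambda_s/2\big),\qquad(\theta_0,\theta_1)=(\eta+\delta,\eta).$$
2. $U_s=0$ on $\{\lambda_s=0\}$.
3. For local parameters $\theta,\theta'$ in a compact set and all large $N$, the $L^1$ distance between the corresponding laws of the data is at most $C|\theta-\theta'|$. The constant $C$ depends only on $\sigma_0,\sigma_1$.

*Proof.* Kolmogorov's inequality gives $\mathbb P^N_{0,0}(\lambda_{sN}\le a,\ |U_{sN}|>x)\le a/x^2$. Since $\lambda_{sN}\le\sigma_s^{-2}$, this proves tightness and part 2.

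The assignment probabilities cancel from the likelihood ratio, which equals
$$\prod_s\prod_{i\le n_s}\big\{1+\theta_sg_{sN}(Y_{si})/\sqrt N\big\}.$$
Each factor is $1+O(N^{-1/4})$. A Taylor expansion, Kolmogorov's inequality and the law of large numbers give, uniformly in $n\le N$,
$$\sum_{i\le n}\log\Big\{1+\frac{\theta_sg_{sN}(Y_{si})}{\sqrt N}\Big\}=\frac{\theta_s}{\sqrt N}\sum_{i\le n}\frac{Y_{si}-\mu}{\sigma_s^2}-\frac{\theta_s^2n}{2N\sigma_s^2}+o_p(1).$$
We may therefore substitute $n=n_s$. The likelihood ratio is a conditional expectation of the one for $N$ outcomes per arm. Its second moment is thus at most $\prod_s(1+\theta_s^2\|g_{sN}\|_2^2/N)^N=O(1)$. Uniform integrability proves part 1.

The one-observation densities are at least $1/2$. So the chi-square divergence between the laws at $\theta$ and $\theta'$ is at most $\exp\{2\sum_s(\theta_s-\theta_s')^2\|g_{sN}\|_2^2\}-1$. This proves part 3 for $|\theta-\theta'|\le1$. The remaining case is trivial with $C\ge2$. ∎

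In the limit, put
$$\lambda_+=\lambda_0+\lambda_1,\quad U_+=U_0+U_1,\quad b=\lambda_0/\lambda_+,\quad S=U_0-bU_+,\quad\tau=\lambda_0-b^2\lambda_+,$$
with $b=0$ if $\lambda_+=0$. These agree with the definitions in Section 2.2. On $\{\tau=0\}$ we have $S=0$ and $L_\delta=1$.

For each $a>0$, sample variances are consistent uniformly over sample sizes $n\ge aN$. Hence $\phi=\mathbf 1(T>c)$ on $\{\tau>0,\ T\ne c\}$.

Expanding the exponents verifies the identity
$$\Lambda_{\eta,\delta}=L_\delta\,\Lambda_{\eta+b\delta,\,0}.\tag{E2}$$
Thus $\int_{-M}^ML_\delta\Lambda_{\eta,0}\,d\eta=\int_{-M-b\delta}^{M-b\delta}\Lambda_{\eta,\delta}\,d\eta$. Let $I_{M,\delta}$ be the union of the interval between $M-\delta$ and $M$ and the interval between $-M-\delta$ and $-M$. Since $0\le b\le1$,
$$\Big|\int_{-M}^M(\Lambda_{\eta,\delta}-L_\delta\Lambda_{\eta,0})\,d\eta\Big|\le\int_{I_{M,\delta}}\Lambda_{\eta,\delta}\,d\eta.\tag{E3}$$
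The set $I_{M,\delta}$ is deterministic, so the right side has expectation at most $2|\delta|$.

## S3 Proof of Theorem 1

Take a subsequence attaining the limit superior, and apply Lemma S1. Put
$$D=\phi-\psi\in[-1,1],\qquad Q_\delta=\frac1{2M}\int_{-M}^M\Lambda_{\eta,\delta}\,d\eta .$$
By Lemma S1(3) and dominated convergence, the baseline average of $J_N(\phi_N;\eta)-J_N(\psi_N;\eta)$ converges to
$$\mathcal J=\int_0^\infty\mathbb E[D(Q_\delta-Q_0)]\,\nu(d\delta).$$

**Large effects.** Each $Q_\delta$ is a probability density. The range $\delta>M$ therefore contributes at least $-2M^{-\beta}/\beta$.

**Removing the baseline.** By (E3), $\mathbb E|Q_\delta-L_\delta Q_0|\le\delta/M$. Replacing $Q_\delta$ by $L_\delta Q_0$ on $(0,M]$ changes the integral by at most
$$\int_0^M\frac\delta M\,\nu(d\delta)=\frac{M^{-\beta}}{1-\beta}.$$
Also $\mathbb E[|L_\delta-1|Q_0]\le(C+1/M)\delta$, so Fubini's theorem applies. We obtain
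$$\mathcal J\ge\mathbb E[Q_0DG_M]-\Big(\frac2\beta+\frac1{1-\beta}\Big)M^{-\beta},\qquad G_M=\int_0^M(L_\delta-1)\,\nu(d\delta).$$

**The sign argument.** On $\{\tau=0\}$ we have $G_M=0$. Otherwise, with $r=M\sqrt\tau$,
$$DG_M=D\,\tau^{\beta/2}\{H(T;r)-H(c;r)\}+D\,\tau^{\beta/2}H(c;r).$$
The first term is nonnegative, because $D\ge0$ when $T>c$ and $D\le0$ when $T<c$. By (E1), the second is at least $-M^{-\beta}/\beta$. Since $\mathbb EQ_0=1$, the theorem follows.

For the two-sided test, average $Q_\delta$ and $L_\delta$ over $\pm\delta$ and replace $T$ by $|T|$. Inequality (E3) holds for both signs and (E1) holds for both kernels, so every step is unchanged. ∎

## S4 Proofs of Theorem 2 and Proposition 1

Work along any subsequence from Lemma S1. Let $\mathcal G=\sigma(S,\lambda)$, enlarged by $\psi$ if $\psi_N$ is regular.

The null law on $\mathcal G$ is free of $\eta$. Hence, almost surely, $\mathbb E[e^{\eta U_+-\eta^2\lambda_+/2}\mid\mathcal G]=1$ for all rational $\eta$. It follows that $U_+\mid\mathcal G\sim N(0,\lambda_+)$. Since $b$ is $\mathcal G$-measurable, (E2) gives
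$$\mathbb E[\Lambda_{\eta,\delta}\mid\mathcal G]=L_\delta\qquad\text{for all }\eta,\delta.\tag{E4}$$
So a regular sequence has limiting power $\mathbb E[\psi L_\delta]$ at every baseline. This applies to $\phi_N$. Together with Lemma S1(3), it also gives $\mathbb E|L_\delta-1|\le\min(2,C\delta)$, which justifies the uses of Fubini's theorem below.

**Part 1.** For $\kappa\ge0$, (E3) and the level constraint give
$$\Pi_\psi(\delta)\le\mathbb E[\psi Q_\delta]\le\mathbb E[\psi L_\delta Q_0]+\frac\delta M\le\kappa\alpha+\mathbb E(L_\delta-\kappa)_++\frac\delta M .$$
Let $M\to\infty$ and minimize over $\kappa$. By the Neyman–Pearson lemma the result is $\Pi^*(\delta)$.

At every $\eta$, the limit of $J_N(\psi_N;\eta)$ is at least $\int(\Pi_\psi-\alpha)\,d\nu$, which may be $-\infty$. The limit of $J_N(\phi_N;\eta)$ is $\int(\Pi-\alpha)\,d\nu$. Theorem 1 with $M\to\infty$ gives the second claim.

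**Part 2.** Put $G=\tau^{\beta/2}H(T)$. Since $\mathbb ED=0$, identity (1) gives
$$\int(\Pi-\Pi_\psi)\,d\nu=\int\mathbb E[D(L_\delta-1)]\,\nu(d\delta)=\mathbb E[DG]=\mathbb E|DG| .$$

**Part 3.** The hypotheses give $\mathbb E_{\eta,0}D\ge0$ and $\mathbb E_{\eta,\delta}D\le0$ for all $\eta$ and $\delta>0$. Put $A(\eta)=\mathbb E_{\eta,0}[DG]=\mathbb E_{\eta,0}|DG|$. By (1) and (E3),
$$\int_{-M}^MA(\eta)\,d\eta\le\int_0^\infty R_M(\delta)\,\nu(d\delta),\qquad R_M(\delta)=\int_{I_{M,\delta}}\mathbb E_{\eta,\delta}|D|\,d\eta.\tag{E5}$$
Since $|D|\le(1-\phi)+(1-\psi)$, we have $R_M(\delta)\le4\delta\{1-\Pi(\delta)\}$. This bound is $\nu$-integrable, so $A$ is integrable on $\mathbb R$.

We next show that $R_M(\delta)\to0$ as $M\to\infty$ for fixed $\delta$. For any $\kappa>0$,
$$\mathbb E_{\eta,0}|D|\le A(\eta)/\kappa+\mathbb P(|G|<\kappa).$$
Because $A$ is integrable and $G\ne0$ almost surely, $\int_{I_{M,\delta}}\mathbb E_{\eta,0}|D|\,d\eta\to0$. Moreover $\Lambda_{\eta,\delta}^2/\Lambda_{\eta,0}=e^{\delta^2\lambda_0}\Lambda_{\eta,2\delta}$. The Cauchy–Schwarz inequality then gives
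$$\mathbb E_{\eta,\delta}|D|\le e^{\delta^2/(2\sigma_0^2)}\big(\mathbb E_{\eta,0}|D|\big)^{1/2}.$$
Hence $R_M(\delta)\to0$. Dominated convergence in (E5) shows that $A=0$ almost everywhere. The laws $\mathbb P_{\eta,0}$ are equivalent, so $D=0$ almost surely. This holds along every subsequence, which proves admissibility.

If $\tau\ge\tau_{\min}>0$, then
$$1-\Pi(\delta)=\mathbb E[L_\delta\mathbf 1(T\le c)]\le\sup_{u^2\ge\tau_{\min},\,u>0}e^{c\delta u-\delta^2u^2/2}.$$
This decays at a Gaussian rate, so the tail condition holds.

**Part 4.** The limiting rejection region is $\{S/\tau>d\}=\{L_{2d}>1\}$, so it attains the envelope at $2d$. For admissibility, repeat part 3 with $\nu$ replaced by a unit mass at $2d$ and $G=L_{2d}-1$.

**Part 5.** Choose $B(\tau)$ so that $\psi^*=\mathbf 1\{T>B(\tau)\}$ satisfies $\mathbb E[\psi^*\mid\tau]=\mathbb E[\psi\mid\tau]$. Where $B$ is infinite, $\psi^*=\psi$. Restricting to the event where it is finite,
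$$\mathbb E[(\psi^*-\psi)L_\delta]=\mathbb E\big[(\psi^*-\psi)\{K(T,\delta\sqrt\tau)-K(B(\tau),\delta\sqrt\tau)\}\big].$$
For $\delta>0$ the integrand is nonnegative, and it is positive almost surely on $\{\psi\ne\psi^*\}$.

To realize $\psi^*$, take continuous functions $B_k\to B$ almost surely under the law of $\tau$. Use $\psi_N^*=\mathbf 1\{T_N>B_{k_N}(\tau_N)\}$. If $k_N\to\infty$ slowly enough, $(\psi_N^*,S_N,\lambda_N)$ converges to $(\psi^*,S,\lambda)$ under $\mathbb P^N_{0,0}$. By (E4), its power converges to $\mathbb E[\psi^*L_\delta]$ at every $(\eta,\delta)$. ∎

**Proof of Proposition 1.** Under $\mathbb P^N_{\eta,0}$, both arms are $\mathrm{Bernoulli}(\mu+\eta/\sqrt N)$ for large $N$. The law of $T_N$ converges to that of $T$ for each $\eta$. By Lemma S1(3), the convergence is uniform for $\eta$ in compact sets.

The simulation uses $\hat\eta=\sqrt N(\hat\mu-\mu)=(U_{0N}+U_{1N})/(\lambda_{0N}+\lambda_{1N})$, which is tight because $\tau>0$. Hence $\hat c\to c$ under $\mathbb P^N_{0,0}$. The likelihood ratios have bounded second moments, so the same holds under every $\mathbb P^N_{\eta,\delta}$. ∎

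## S5 Proof of Theorem 3

**The weak limit.** For stage $j$, let $R_{js}$ be $N^{-1/2}$ times the sum of $Y-\mu$ over arm $s$. Let $C_j$ be $N^{-1/2}$ times the conditionally centered number of assignments to arm 0.

Lindeberg's theorem applies conditionally on the past, along any convergent sequence of assignment probabilities in $[0,1]$. It gives conditionally independent limits
$$R_{js}\sim N(a_{js}\theta_s,\ a_{js}\sigma_s^2),\qquad C_j\sim N(0,\ q_jp_{j0}p_{j1}).$$
Put $W=R_{10}/a_{10}-R_{11}/a_{11}\sim N(\delta,1/\tau_1)$. The interim statistic converges to
$$\Delta=\sqrt{q_1}\,\{W+\mu C_1(1/a_{10}+1/a_{11})\},$$
without the $C_1$ term for the difference in means. This variable has a density, so $\pi$ is almost surely continuous at it. Both stages therefore converge jointly, and $p$ is a function of $(W,C_1)$.

The scaled pooled difference converges to
$$S/\tau=\sum_s(-1)^s\frac{R_{1s}+R_{2s}}{a_{1s}+a_{2s}}.$$
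In a fixed design, this has mean $\delta$, and both its variance and its covariance with $W$ equal $1/\tau$. Given $(W,C_1)$, the adaptive experiment has the same law as the fixed design with the realized $p$. Hence
$$S\mid W,C_1\sim N\big(\tau_1W+\delta(\tau-\tau_1),\ \tau-\tau_1\big).$$
At $\delta=0$ this is Algorithm 1 with $X=\sqrt{\tau_1}W$, and it is free of $\eta$. So Assumption 2 holds, $\tau>\tau_1$, and $T$ has a positive density given $\tau$.

**Parts 1 and 2.** The simulated law is weakly continuous in $(\mu,\sigma_0,\sigma_1,l)$, because $\Delta$ has a density. The distribution functions of $T$, $S/\tau$ and $S-\delta_*\tau/2$ are continuous and strictly increasing. Their estimated quantiles are therefore consistent.

Since $\mathbb P(S>0)\ge\mathbb P(X>0,Z>0)=1/4>\alpha$, the limiting critical values $c$ and $d$ are positive. Theorem 2 gives part 1. Part 2 follows from (E4) and the Neyman–Pearson lemma.

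**Part 3.** The scaled WIPW contrast converges to
$$\sum_{j,s}w^{(m)}_{js}\,\frac{(-1)^sR_{js}+\mu C_j}{a_{js}},\qquad w^{(m)}_{js}=\frac{q_jp_{js}^m}{q_1p_{1s}^m+q_2p_{2s}^m}.\tag{E6}$$
By the law of large numbers, its squared normalizer converges to $\sum_{j,s}(w^{(m)}_{js})^2\{\sigma_s^2+(1-p_{js})\mu^2\}/a_{js}$, a function of $p$. Each competitor is unchanged when a constant is added to all four means $R_{js}/a_{js}$. Hence each is regular.

Condition on $(W,C_1)$. The remaining vector
$$(R_{11}/a_{11},\ R_{20}/a_{20},\ R_{21}/a_{21},\ C_2)$$
is nondegenerate Gaussian, and each competitor rejects on a proper half-space. To coincide with a region $\{T>B(\tau)\}$, its coefficients on the last three coordinates must be proportional to $(w^{(1)}_{20},-w^{(1)}_{21},0)$.

Suppose $p>e_0$; the opposite case is symmetric. Then $w_{20}^{(m)}$ increases strictly in $m$ and $w_{21}^{(m)}$ decreases strictly. Their ratio equals 1 at $m=0$ and increases strictly. This rules out $m\in\{0,1/2\}$. It also rules out BDM and sample splitting, for which the ratio is 1. For $m=1$ and $\mu\ne0$, the coefficient of $C_2$ in (E6) is nonzero. Theorem 2(5) gives strict domination in all these cases.

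For $m=1$ and $\mu=0$, expression (E6) equals $S/\tau$ and its squared normalizer equals $1/\tau$. These are the two tests in part 1. ∎

## S6 Proof of Theorem 4

**A density bound.** Given $C_1$, the null density of $(X,T)$ is
$$f(x)\,\omega^{-1}f\{(t-\rho x)/\omega\}=f(t)\,\omega^{-1}f\{(x-\rho t)/\omega\},\tag{E7}$$
where $\rho$ and $\omega$ are evaluated at the allocation chosen at $(x,C_1)$.

Consider normal densities with means in an interval $I$ and standard deviations in $[\omega_-,\omega_+]$. Each is at most $\omega_-^{-1}f\{\operatorname{dist}(x,I)/\omega_+\}$. The integral of their pointwise supremum is therefore at most
$$\frac{\omega_+}{\omega_-}+\frac{|I|}{\sqrt{2\pi}\,\omega_-}.\tag{E8}$$

**The region of disagreement.** Fix $\delta>0$. For every $\kappa>0$,
$$\Pi^*(\delta)-\Pi(\delta)\le\mathbb E\big[\,|L_\delta-\kappa|\;;\ \mathbf 1(L_\delta>\kappa)\ne\mathbf 1(T>c)\big].\tag{E9}$$
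Take $v_*=2\delta u_+u_-/(u_++u_-)$ and $\log\kappa=cv_*-v_*^2/2$. For $u=\sqrt\tau\in[u_-,u_+]$, put
$$v=\delta u,\qquad\gamma=v_*/v-1\in[-\varepsilon,\varepsilon],\qquad y=c-(v+v_*)/2 .$$
Then $L_\delta>\kappa$ exactly when $T>c+\gamma y$. The two tests disagree only at points $t=c+\xi\gamma y$ with $\xi\in[0,1]$. Also $v=(c-y)/(1+\gamma/2)\le V(|y|)$.

At such a point, $|a-a'|\le\max(a,a')|\log(a/a')|$ gives
$$|L_\delta-\kappa|f(t)=|f(t-v)-\kappa f(t)|\le v(1-\xi)|\gamma y|\,\max\{f(t-v),\kappa f(t)\}.$$
There are two cases.

- If $\gamma y>0$, then $t\ge c>0$. The maximum is $\kappa f(t)\le\kappa f(c)=f(y-\gamma v/2)$.
- If $\gamma y<0$, the maximum is $f(t-v)=f(y+\xi\gamma y+\gamma v/2)$.

In both cases the final argument of $f$ has absolute value at least $(1-\varepsilon)|y|-\varepsilon V(|y|)/2$. Changing variables from $t$ to $\xi$ and using (E7), we bound (E9) by
$$\varepsilon^2\max_uF(|y|)\int_0^1(1-\xi)\,\mathbb E\!\int\omega^{-1}f\Big(\frac{x-\rho c-\rho\xi\gamma y}\omega\Big)dx\,d\xi,$$
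where the expectation is over $C_1$.

Let $r$ be the value of $|y|$ at a maximizing $u$. For every $u\in[u_-,u_+]$,
$$|y|\le r+\frac{\delta(u_+-u_-)}2=r+\frac{\varepsilon\,\delta u_-}{1-\varepsilon}\le r+\frac{\varepsilon V(r)}{1-\varepsilon}.$$
By (E8), the integral over $x$ is at most $\Gamma(r)$. Since $\int_0^1(1-\xi)\,d\xi=1/2$, the general bound follows. It is finite for $\varepsilon\le1/2$, because then $1-\varepsilon>\varepsilon/(2-\varepsilon)$ and $F$ has Gaussian decay.

**The numerical bound.** In the stated case, $\sigma_0^2\tau\in[3/16,1/4]$ and $\sigma_0^2\tau_1=1/8$. Hence
$$\varepsilon\le7-4\sqrt3,\qquad\varepsilon^2/2<0.00258,\qquad\rho^2\in[1/2,2/3],\qquad\omega^2\in[1/3,1/2].$$
By (E7) and (E8), the null density of $T$ is at most $f(t)(1.225+0.076|t|)$. Therefore
$$\mathbb P(T>2.11)\le1.225\times0.01743+0.076\times0.04307<0.025,$$
and so $c\le2.11$. Substituting these bounds gives
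$$F(r)\Gamma(r)\le\Psi(r):=r^2(2.2+1.04r)(1.41+0.11r)\,f\{(0.89r-0.08)_+\}.$$
For $r\le0.09$ we have $\Psi(r)<0.02$. For $r>0.09$ we have $(\log\Psi)''\le-0.79$. Direct evaluation gives $\Psi(1.8)<2.66$ and $0<(\log\Psi)'(1.8)<0.09$. Thus
$$\sup_r\Psi(r)\le2.66\exp(0.09^2/1.58)<2.7 .$$
The gap is less than $0.00258\times2.7<0.007$. ∎
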